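\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{babel,amsmath,amssymb,amsthm}
\usepackage[sort,comma]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\bl}{\bar\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Debit schedules and uniform convergence of forecasts in prediction markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the continuous-time prediction market of Badulina, Shatilovich and Zhitlukhin, an operator turns stakes into bets according to a fixed schedule, and the market forecast converges on average over this schedule.
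We ask whether the operator can make it converge at all moments, assuming that some unidentified agent is asymptotically correct and keeps stakes and forecasts bounded away from zero.
No fixed schedule achieves this, but a schedule that reacts to the individual forecasts does.
For non-decreasing $\phi$, the largest errors $D_t$ in the rounds can be made to satisfy $\sum_t\phi(D_t)<\infty$ if and only if $\int_0^1\phi(x)x^{-3}dx<\infty$.
A schedule that reacts only to the market forecast cannot ensure that $D_t\to0$ almost surely.
If forecasts and conditional expectations are continuous within rounds, such a schedule can make the conditional means of $D_t$ summable with the function $x^4/\ln\ln(1/x)$, but with no function of larger order.
\end{abstract}

\section{Introduction}

A prediction market displays a forecast for as long as it is open, and its users read this forecast at moments of their own choosing.
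One would therefore like it to be right at all moments.
\citet{BSZ24} showed that in a repeated betting game one correct agent forces the market forecast $\bl$ to approach the conditional expectation $\mu$, whatever the other agents do.
In the continuous-time version of their game, the operator debits the stakes during each round according to a non-random function $G$, and the conclusion is $\int_0^\infty\|\bl-\mu\|^2dG<\infty$.
This leaves room for errors that are large but brief.

In this paper we treat $G$, which we call the \emph{clock}, as an instrument of the operator and ask how small it can make the largest error $D_t$ in round $t$.
We assume that forecasts are right-continuous with left limits, that bets can be placed at the closing moment of a round, and that some agent is \emph{accurate}.
The last condition means that this agent's largest errors in the rounds are square-summable, while the agent's stakes and forecast components are bounded away from zero.
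The operator does not know who this agent is.
The answer depends on what the clock may observe.
\begin{enumerate}
\item A non-random clock cannot guarantee that $D_t\to0$.

\item A clock that observes the individual forecasts can.
For a non-decreasing function $\phi$, some clock guarantees $\sum_t\phi(D_t)<\infty$ if and only if $\int_0^1\phi(x)x^{-3}dx<\infty$.

\item A \emph{public} clock, which during a round observes only the market forecast, cannot guarantee that $D_t\to0$ almost surely.
However, if forecasts and conditional expectations are continuous within rounds, there is a public clock for which the conditional means $\hat D_t$ of $D_t$ satisfy
\[
\sum_t\frac{\hat D_t^4}{\ln\ln(16+1/\hat D_t)}<\infty .
\]
No public clock guarantees this for a function of larger order.
If forecasts may jump, public clocks do not even guarantee that $\hat D_t\to0$.
\end{enumerate}

The third statement is the main result.
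Its informal explanation is that an error of size $x$ backed by the whole stake costs its author about $x^2$.
A correct forecast makes about $x^{-2}$ moves of size $x$ in a round, so a public clock can spend only about $x^2$ of the stake on each, and the cost falls to $x^4$.
The iterated logarithm is the price of serving all sizes at once.

Market selection of correct forecasts goes back to \citet{BlumeEasley92}; see also \citet{AES13} and, for prediction markets, \citet{BLP12}.
The closest work after \citet{BSZ24} is that of \citet{ST26}, who give a survival criterion for the continuous-time model in terms of relative entropy.
Their clock is also non-random, and their convergence is in the integral sense.
We are not aware of earlier results on the uniform error or on the choice of the clock.

Several ideas in the proofs come from elsewhere.
Within one round, the integral test in the second statement is the one known in one-way trading \citep{EFKT01} and in insuring a running maximum \citep{Dawid11}.
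The function $x^2/\ln\ln(1/x)$ is the exact variation function of Brownian motion, found by \citet{Taylor72}, and both our bounds for public clocks adapt the arguments behind his theorem.
The variation of the market forecast cannot itself serve as the clock, since an opponent could exhaust it with tiny oscillations at almost no cost.
Our clock instead estimates quadratic variation by counting moves, as in \citet{Karandikar95}, and discards a scale when it disagrees with a coarser one, in the spirit of \citet{Lepski91}.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:main} treats general clocks and then public ones.
Section~\ref{sec:jumps} deals with jumps.

\section{The model}
\label{sec:model}

There are $M\ge2$ agents, who play in rounds $t=0,1,\dots$
Time inside a round is denoted by $s\in[0,1]$.
Information is described by $\sigma$-algebras $\F_{t,s}$ which increase in the lexicographic order, contain the null sets, and are right-continuous in $s$.
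We write $\F_t=\F_{t,0}$.
Round $t$ is settled by an $\F_{t+1}$-measurable vector $X_{t+1}$ in the simplex $\Delta^N=\{x\in\R^N_+:\sum_nx^n=1\}$, $N\ge2$.
Let $\mu_{t,s}$ be the c\`adl\`ag version of $\E(X_{t+1}\mid\F_{t,s})$.

In round $t$, agent $m$ stakes an $\F_t$-measurable fraction $\nu_t^m\in[0,1]$ of the current wealth $W_t^m$ and announces an adapted c\`adl\`ag forecast $\lambda^m_{t,s}\in\Delta^N$.
The initial wealths are positive, non-random, and sum to~1.
The \emph{market forecast} is
\[
\bl_{t,s}=\frac{\sum_m\nu_t^mW_t^m\lambda_{t,s}^m}{\sum_m\nu_t^mW_t^m}.
\]
The operator converts the stakes into parimutuel bets according to a probability measure $G_t$ on $[0,1]$, so that
\begin{equation}
\label{wealth}
W_{t+1}^m=W_t^m\biggl(1-\nu_t^m+\nu_t^m\sum_{n=1}^NX_{t+1}^n\int_{[0,1]}\frac{\lambda_{t,s}^{mn}}{\bl_{t,s}^n}\,dG_t(s)\biggr).
\end{equation}
The total wealth stays equal to 1.
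We identify measures with their distribution functions and write $F(J)=F(v)-F(u)$ for an interval $J=(u,v]$.

The \emph{history} at round $t$ consists of all wealths, stakes, forecasts and outcomes of the earlier rounds, together with the current wealths and stakes.

\begin{definition}
A \emph{clock} is a sequence of Borel maps which produce $G_t$ from the history and the paths $\lambda^1_{t,\cdot},\dots,\lambda^M_{t,\cdot}$, such that the restriction of $G_t$ to $[0,s]$ does not depend on the paths after time $s$.
A clock is \emph{public} if it depends on these paths only through $\bl_{t,\cdot}$, and \emph{non-random} if $G_t$ depends only on $t$.
\end{definition}

\begin{definition}
An agent with strategy $(\nu,\lambda)$ is \emph{accurate} if $\nu_t\ge\epsilon$ and $\lambda_{t,s}^n\ge\epsilon$ for some constant $\epsilon>0$ and all $t,s,n$, and
\[
\sum_{t=0}^\infty\sup_s\|\lambda_{t,s}-\mu_{t,s}\|^2<\infty\quad\text{a.s.},
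\]
where $\|\cdot\|$ is the Euclidean norm.
A clock \emph{guarantees} a property if the property holds a.s.\ in every market with an accurate agent.
\end{definition}

Here a market consists of the filtered space, the outcomes, the initial wealths and the strategies.
It is called \emph{continuous} if $\mu_{t,s}$ and all $\lambda^m_{t,s}$ are continuous in $s$.
In statements about continuous markets, a clock needs to be defined only on continuous paths.

\begin{remark}
The model of \citet[Section~4]{BSZ24} with c\`adl\`ag forecasts corresponds to a non-random clock with no mass at $s=1$.
Our time $(t,s)$ is their time $t+s$, and the closing moment $(t,1)$ is $(t+1)-$.
\end{remark}

We will study the uniform and the averaged errors
\[
D_t=\sup_{s}\|\bl_{t,s}-\mu_{t,s}\|,\qquad
Y_t=\int_{[0,1]}\|\bl_{t,s}-\mu_{t,s}\|^2dG_t(s),
\]
and their conditional means $\hat D_t=\E(D_t\mid\F_t)$ and $\hat Y_t=\E(Y_t\mid\F_t)$.

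Two standard facts will be used repeatedly.
First, if $G$ is a bounded adapted measure on $[0,1]$ and $f$ is a bounded adapted c\`adl\`ag process in round $t$, then
\begin{equation}
\label{projection}
\E\Bigl(X_{t+1}^n\int f\,dG\Bigm|\F_t\Bigr)=\E\Bigl(\int\mu^n_{t,s}f_s\,dG(s)\Bigm|\F_t\Bigr),
\end{equation}
see \citet[VI.57]{DM82}.
Second, by L\'evy's extension of the Borel--Cantelli lemma, if $\alpha_t\ge0$ are uniformly bounded and $\F_{t+1}$-measurable, then the series $\sum_t\alpha_t$ and $\sum_t\E(\alpha_t\mid\F_t)$ a.s.\ converge or diverge together.

The argument of \citet{BSZ24} extends to all clocks, as follows.

\begin{proposition}
\label{prop:survival}
Under any clock, the wealth of an accurate agent converges a.s.\ to a positive limit.
Every clock guarantees $\sum_t\hat Y_t<\infty$ and $\sum_tY_t<\infty$.
\end{proposition}

\begin{proof}
Let $(\nu,\lambda)$ and $W$ be the strategy and the wealth of the accurate agent.
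By induction, $W_t\ge\epsilon^tW_0$ and $\bl^n_{t,s}\ge\epsilon^2W_t$.
So \eqref{wealth} is well defined, and all logarithms below are bounded for each $t$.
Jensen's inequality and \eqref{projection} give
\[
\E\Bigl(\ln\frac{W_{t+1}}{W_t}\Bigm|\F_t\Bigr)
\ge\nu_t\,\E\Bigl(\int\sum_n\mu^n_{t,s}\ln\frac{\lambda^n_{t,s}}{\bl^n_{t,s}}\,dG_t(s)\Bigm|\F_t\Bigr).
\]
The integrand is the difference of the relative entropies of $\mu$ with respect to $\bl$ and to $\lambda$.
The first is at least $\|\bl-\mu\|^2/2$ by Pinsker's inequality.
The second is at most $\|\lambda-\mu\|^2/\epsilon$, since $\ln x\le x-1$.
Hence $V_t=-\ln W_t\ge0$ satisfies
\[
\E(V_{t+1}\mid\F_t)\le V_t+\beta_t-\tfrac\epsilon2\hat Y_t,\qquad
\beta_t=\epsilon^{-1}\E\bigl(\sup\nolimits_s\|\lambda_{t,s}-\mu_{t,s}\|^2\mid\F_t\bigr).
\]
By L\'evy's lemma, $\sum_t\beta_t<\infty$.
The theorem of \citet{RS71} states that in this situation $V_t$ has a finite limit and $\sum_t\hat Y_t<\infty$.
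L\'evy's lemma then gives $\sum_tY_t<\infty$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{General clocks}

All our counterexamples come from one construction.
Let the filtration be generated by independent Brownian motions, one for each round, and by independent uniform variables revealed at the settlements.
Let $o$ be the barycentre of $\Delta^N$, and put
\[
v=(1,-1,0,\dots,0)/\sqrt2,\qquad \kappa=1/(8N).
\]
An \emph{attack} in round $t$ is a pair $(\xi,x)$ of real adapted c\`adl\`ag processes such that $\xi$ is a continuous martingale, $|\xi|\le\kappa$ and $|x-\xi|\le\kappa$.
It can be played when $W_t^1\le1/2$.
All agents then stake their whole wealth and announce
\[
\lambda^1_{t,s}=o+\xi_sv,\qquad
\lambda^m_{t,s}=o+\Bigl(\xi_s+\frac{x_s-\xi_s}{1-W_t^1}\Bigr)v\quad(m\ge2),
\]
and $X_{t+1}$ is drawn to be the $n$-th vertex of $\Delta^N$ with probability $\lambda^{1n}_{t,1}$.
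All forecast components are at least $1/(2N)$, and
\[
\mu_{t,s}=\lambda_{t,s}^1,\qquad \bl_{t,s}=o+x_sv,\qquad \|\bl_{t,s}-\mu_{t,s}\|=|x_s-\xi_s|.
\]

\begin{proposition}
\label{prop:attack}
Fix a clock.
Suppose that for every $\delta>0$ there is $\gamma>0$ with the following property: in any round, after any history with $W^1_t\le1/2$, one can choose an attack and an $\F_t$-measurable \emph{score} $\zeta_t\in[\gamma,1]$ such that $\hat Y_t\le\delta\zeta_t$.

Then there is a market in which agent 1 is accurate and, with probability at least $1/2$, such attacks are played in all rounds and $\sum_t\zeta_t=\infty$.
The market is continuous if the attacks are.
\end{proposition}

\begin{proof}
Take $W_0^1=1/8$.
In stage $i=1,2,\dots$, play the attacks corresponding to $\delta_i=2^{-i}/(8N)$ until the scores of this stage add up to at least 1.
Each stage is finite and contributes at most $2\delta_i$ to $\sum_t\hat Y_t$.
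If $W_t^1$ ever exceeds $1/2$, let all forecasts and all outcome probabilities equal $o$ from then on.
Thus $\sum_t\hat Y_t\le1/(4N)$.

Since $\sum_n(\mu^n)^2/\bl^n=1+\sum_n(\mu^n-\bl^n)^2/\bl^n$, formulas \eqref{wealth} and \eqref{projection} give
\[
\E(W_{t+1}^1\mid\F_t)\le W_t^1(1+2N\hat Y_t).
\]
So $W_t^1\exp(-2N\sum_{u<t}\hat Y_u)$ is a positive supermartingale starting at $1/8$.
If $W_t^1>1/2$, this supermartingale exceeds $1/4$, which happens for some $t$ with probability at most $1/2$.
\end{proof}

\begin{theorem}
\label{th:general}
1) No non-random clock guarantees $D_t\to0$ or $\hat D_t\to0$, even in continuous markets.

\smallskip
2) Let $\phi\colon\R_+\to\R_+$ be non-decreasing.
If
\begin{equation}
\label{test}
\int_0^1\frac{\phi(x)}{x^3}\,dx<\infty,
\end{equation}
then some clock guarantees $\sum_t\phi(D_t)<\infty$.
In particular, some clock guarantees $D_t\to0$.
If \eqref{test} fails, then no clock guarantees $\sum_t\phi(D_t)<\infty$, even in continuous markets.
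\end{theorem}

\begin{proof}
1) Choose an open interval of $G_t$-mass at most $\delta$.
Let $\xi=0$, and let $x$ be a tent function of height $\kappa$ over this interval.
Then $D_t=\hat D_t=\kappa$ and $\hat Y_t\le\delta$.
Apply Proposition~\ref{prop:attack} with $\zeta_t=1$.

\medskip
2) Suppose that \eqref{test} holds.
Put $\Psi(x)=c\int_0^x\phi(4y)y^{-3}dy$, where $c>0$ is such that $\Psi(\sqrt2)\le1$.
Define $G_t(1)=1$ and
\begin{equation}
\label{record-clock}
G_t(s)=\frac1M\sum_{m=1}^M\Psi\Bigl(\sup_{u\le s}\|\lambda^m_{t,u}-\bl_{t,u}\|\Bigr),\qquad s<1.
\end{equation}
Let agent 1 be accurate, and denote
\[
f_s=\|\lambda^1_{t,s}-\bl_{t,s}\|,\qquad F_t=\sup_sf_s,\qquad r_t=\sup_s\|\lambda^1_{t,s}-\mu_{t,s}\|.
\]
The measure with distribution function $\Psi(\sup_{u\le s}f_u)$ is dominated by $MG_t$.
It is the image of $d\Psi$ on $(0,F_t)$ under the map $y\mapsto\tau_y=\inf\{s:f_s>y\}$, and $f_{\tau_y}\ge y$ by right-continuity.
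Therefore
\[
2M(Y_t+r_t^2)\ge M\int f^2dG_t\ge\int_{F_t/2}^{F_t}y^2\,d\Psi(y)\ge c\,\phi(2F_t)\ln2 .
\]
By Proposition~\ref{prop:survival}, $\sum_t\phi(2F_t)<\infty$.
Condition \eqref{test} and monotonicity give $\phi(x)=O(x^2)$ on bounded sets, so $\sum_t\phi(2r_t)<\infty$ as well.
It remains to note that $\phi(D_t)\le\phi(2F_t)+\phi(2r_t)$.

Now suppose that \eqref{test} fails.
We may assume that $\phi\le1$.
Then $\phi>0$ on $(0,\infty)$ and $\sum_j4^j\phi(2^{-j})=\infty$.
Fix a clock and a history, and take $j_0<j_1$ with $2^{-j_0}\le\kappa$.
Let $\xi=0$, and consider the path which consists of consecutive tents of increasing heights $2^{-j_1},2^{-j_1+1},\dots,2^{-j_0}$.
Let $g_i$ be the mass which the clock gives, along this path, to the open base of the tent of height $2^{-i}$.

The $j$-th attack follows this path to the end of the tent of height $2^{-j}$ and then stays at zero.
It has $D_t=2^{-j}$.
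Since the clock does not anticipate, it has $Y_t\le y_j:=\sum_{i=j}^{j_1}4^{-i}g_i$.
We have $\sum_j4^jy_j\le\frac43\sum_ig_i\le\frac43$, and hence
\[
\min_{j_0\le j\le j_1}\frac{y_j}{\phi(2^{-j})}\le\frac43\Bigl(\sum_{j=j_0}^{j_1}4^j\phi(2^{-j})\Bigr)^{-1}.
\]
The right-hand side is at most $\delta$ for some $j_1$ independent of the history.
Choose the first minimizing $j$ and apply Proposition~\ref{prop:attack} with $\zeta_t=\phi(D_t)\ge\phi(2^{-j_1})$.
\end{proof}

For $\phi(x)=x^3$, the clock \eqref{record-clock} is particularly simple.
The debited part of the stake is proportional to the average of the agents' record distances from the market forecast.

\subsection{Public clocks}

The clock \eqref{record-clock} cannot be verified by an agent who sees only the market forecast.
We now find what is lost when the clock has to be public.
Put $\phi_*(0)=0$ and
\[
\phi_*(x)=\frac{x^4}{\ln\ln(16+1/x)},\qquad x>0.
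\]

\begin{theorem}
\label{th:upper}
There is a public clock which guarantees $\sum_t\phi_*(\hat D_t)<\infty$ in continuous markets.
In particular, under this clock $D_t\to0$ in probability in every continuous market with an accurate agent.
\end{theorem}

\begin{proof}
The clock is the same in all rounds.
We omit $t$ and write $p=\bl$.
Positive constants $c,C$ depend only on $N$ and may change from line to line.

\medskip
\emph{Construction.}
For $l\ge1$, put $\eta_l=2^{-l}$ and $g_l=1/(l(l+1))$.
The \emph{ticks} of level $l$ are
\[
T^l_0=0,\qquad T^l_{i+1}=\inf\{s\ge T_i^l:\|p_s-p_{T_i^l}\|\ge\eta_l\}\wedge1 .
\]
They equal 1 for all large $i$.
We call $J^l_i=(T_i^l,T_{i+1}^l]$ a \emph{step} if $T_{i+1}^l<1$.
Over a step, $p$ moves by exactly $\eta_l$.
We define three measures on $[0,1]$, each of mass at most~1.

The measure $\Gamma_1$ gives each level a separate budget.
For all $l\ge1$ and $i\ge0$, it puts at $T_i^l$ the mass $g_la_i^l$, where
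\[
a_i^l=\frac{\eta_l^2}{(1+i\eta_l^2)(1+(i+1)\eta_l^2)},\qquad\sum_ia_i^l=1 .
\]

The measure $\Gamma_2$ follows an estimate of quadratic variation.
Let $Q_l(s)$ be $\eta_l^2$ times the number of steps of level $l$ completed by time $s$.
For a function $F$ on $[0,1]$, let $[F]_n$ be the supremum of $\sum_J|F(J)|$ over families of at most $n$ disjoint intervals $J=(u,v]$.
This seminorm is non-decreasing in $n$ and does not increase when $F$ is stopped.
Put $n_l=\lceil\eta_l^{-4/3}\rceil$, $b_l=\eta_l^{1/18}$, and
\begin{gather*}
\sigma_l=\inf\bigl\{s:[(Q_{l+1}-Q_l)(\cdot\wedge s)]_{n_l}>2b_l\bigr\}\wedge1,\\
U_r(s)=Q_r(s)+\sum_{l\ge r}(Q_{l+1}-Q_l)(s\wedge\sigma_r\wedge\dots\wedge\sigma_l),\qquad r\ge1 .
\end{gather*}
The function $Q_{l+1}-Q_l$ is piecewise constant with jumps of size at most $\eta_l^2$.
So the $l$-th term of the series has seminorm $[\,\cdot\,]_{n_l}$ at most $3b_l$, and the series converges uniformly.
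The times $\sigma_r\wedge\dots\wedge\sigma_l$ do not increase in $l$, so every $dQ_l$ enters a partial sum with coefficient 0 or 1 at each moment.
Thus $U_r$ is non-decreasing and right-continuous, and we can define
\[
\Gamma_2(s)=\sum_{r\ge1}g_r\frac{U_r(s)}{1+U_r(s)} .
\]

The measure $\Gamma_3$ tops up the steps which receive too little from $\Gamma_2$.
For $j\ge2$, put
\[
\psi_j=\frac{\eta_j^2}{224N\ln j},\qquad q_j=\lceil4^j/j^2\rceil .
\]
Level $j$ has a threshold, which starts at $\psi_j$ and is halved after every $q_j$ top-ups of this level.
Let $\theta_i^j$ be the threshold in force on $J_i^j$; it is known at time $T_i^j$.
If $J_i^j$ is a step and $\Gamma_2(J_i^j)<\theta_i^j$, then a top-up of mass $\theta_i^j$ is placed at $T_{i+1}^j$.
The total mass of $\Gamma_3$ is at most $\sum_j2\psi_jq_j\le1$.

Finally, let $G$ be $(\Gamma_1+\Gamma_2+\Gamma_3)/4$ plus the remaining mass, which is at least $1/4$, at $s=1$.
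This is a public clock.
We will prove that, for any continuous adapted $p$ and any continuous martingale $\mu$ with values in $\Delta^N$, and for all $j\ge2$,
\begin{equation}
\label{claim}
\E Y\le\eta_j^2\psi_j\quad\Longrightarrow\quad\E D\le C\eta_j .
\end{equation}
This suffices.
Indeed, applying \eqref{claim} under the measures $\P(\cdot\mid F)$, $F\in\F_t$, we obtain the same implication for $\hat Y_t$ and $\hat D_t$.
If $\hat D_t>0$, take the smallest $j\ge2$ with $C\eta_j<\hat D_t$.
Then $\eta_j\ge c\hat D_t$ and $\hat Y_t>\eta_j^2\psi_j\ge c\phi_*(\hat D_t)$, and Proposition~\ref{prop:survival} finishes the proof.

Since $D\le\sqrt2$, it is enough to prove \eqref{claim} for $j$ larger than a constant.
Assume its hypothesis and put $k=\lceil3j/2\rceil$, so that
\begin{equation}
\label{small}
\E Y\le\eta_j^4\le3\eta_l^{8/3}\qquad\text{for all }l\le k.
\end{equation}
Below, $(\F_s)$ is the filtration of the round and $A=\sum_n\langle\mu^n\rangle$.
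We have $\E A_1\le1$, and each moment of $A_1$ is bounded by a constant, by the Burkholder--Davis--Gundy inequality.

\medskip
\emph{Step 1: a rough bound.}
Fix a level $l$ and omit it from the notation.
Put $d_i=\|p_{T_i}-\mu_{T_i}\|$ and $m_i=\|\mu_{T_{i+1}}-\mu_{T_i}\|$.
The definition of $\Gamma_1$ gives
\begin{equation}
\label{gamma1}
\sum_ia_id_i^2\le8l^2Y .
\end{equation}
Let $d=\max_id_i$ and $V=\sum_im_i^2$.
Then $\E V\le1$, and $\E V^6\le C$ by Burkholder's inequality.
Let $h$ be the first index with $\sum_{i\le h}d_i^2\ge d^2$.
The intervals $J_i$ with $i\le h-2$ are steps, so $\eta\le m_i+d_i+d_{i+1}$ for them.
Hence
\[
(h-1)\eta^2\le3V+6\sum_{i<h}d_i^2\le3V+12,
\]
and $a_h\ge\eta^2/(14+3V)^2$.
Since $a_i$ decreases, \eqref{gamma1} yields $d\le Cl(1+V)\sqrt Y/\eta$.

If $T$ is the first tick not earlier than $s$, then $\mu_s=\E(\mu_T\mid\F_s)$ and $\|p_T-p_s\|\le2\eta$.
So $\|\mu_s-p_s\|\le2\eta+\E(d\mid\F_s)$.
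For $l=j$, the inequalities of Doob and H\"older give
\begin{equation}
\label{rough}
\|D\|_{L^{3/2}}\le2\eta_j+3\|d\|_{L^{3/2}}\le2\eta_j+Cj\sqrt{\E Y}/\eta_j\le Cj\eta_j .
\end{equation}

\medskip
\emph{Step 2: counting steps recovers $A$.}
Call level $l$ \emph{regular} if $[Q_l-A]_{n_l}\le b_l$.
We show that
\begin{equation}
\label{regular}
\P(\text{level $l$ is not regular})\le Cb_l\qquad\text{for }l\le k.
\end{equation}
Keep the notation of Step 1.
Put $i_*=\lceil\eta^{-19/9}\rceil$, $z_i=\sup_s\E(d_i+d_{i+1}\mid\F_s)$ and $S=\sum_{i<i_*}z_i^2$.
Since $a_{i_*}\ge\eta^{20/9}/9$, Doob's inequality, \eqref{gamma1} and \eqref{small} give
\begin{equation}
\label{S}
\E S\le Cl^2\eta^{4/9}\le C\eta^{1/3}.
\end{equation}
On a step, $|m_i-\eta|\le z_i$.
So the number $K$ of steps with $i<i_*$ satisfies $K\eta^2\le2V+2S$, and
\begin{equation}
\label{count}
\E K\le C\eta^{-2},\qquad\P(T_{i_*}<1)=\P(K=i_*)\le C\eta^{1/9}.
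\end{equation}

Optional sampling shows that $\|\mu_s-\mu_{T_i}\|\le\eta+z_i$ on $[T_i,T_{i+1}]$.
Let $\tau_i$ be the first moment in this interval at which $\|\mu_s-\mu_{T_i}\|=2\eta$, or $\tau_i=T_{i+1}$ if there is none.
Put $m_i'=\|\mu_{\tau_i}-\mu_{T_i}\|$.
If $\tau_i<T_{i+1}$, then $z_i\ge\eta$.
It follows that $|m_i'-\eta|\le z_i$ on every step, and that
\[
\E(A_{T_{i+1}}-A_{\tau_i})=\E\bigl(m_i^2-(m_i')^2\bigr)\le4\E z_i^2 .
\]
Define
\[
H(s)=\sum_{i<i_*}\|\mu_{\tau_i\wedge s}-\mu_{T_i\wedge s}\|^2,\qquad
A'(s)=\sum_{i<i_*}(A_{\tau_i\wedge s}-A_{T_i\wedge s}),
\]
and let $H'(s)$ be the sum of $(m'_i)^2$ over the steps completed by time $s$.
By It\^o's formula, $L=H-A'$ is a continuous martingale with $\langle L\rangle_1\le16\eta^2A_1$.
The inequality of \citet{Lepingle76} states that its 3-variation norm $\|L\|_{3\text{-var}}=\sup(\sum_J|L(J)|^3)^{1/3}$ satisfies $\E\|L\|^2_{3\text{-var}}\le C\,\E\langle L\rangle_1$.

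Write $Q_l-A=(Q_l-H')-(H-H')+L-(A-A')$.
On the event $\{T_{i_*}=1\}$, the first term has total variation at most $3\eta\sum_{i<i_*}z_i$, the function $H-H'$ takes values in $[0,4\eta^2]$, and $A-A'$ is non-decreasing.
So on this event
\[
[Q_l-A]_{n_l}\le3\eta\sqrt{i_*S}+4n_l\eta^2+n_l^{2/3}\|L\|_{3\text{-var}}+\sum_{i<i_*}(A_{T_{i+1}}-A_{\tau_i}).
\]
The four terms have expectations at most $C\eta^{1/9}$, $C\eta^{2/3}$, $C\eta^{1/9}$ and $C\eta^{1/3}$.
Markov's inequality and \eqref{count} prove \eqref{regular}.

\medskip
\emph{Step 3: the threshold of level $j$ stays high.}
Let $R$ be the smallest $r$ such that the levels $r,\dots,k$ are all regular, with $R=k+1$ if level $k$ is not regular.
By \eqref{regular}, $\P(R>r)\le Cb_r$ for all $r$.
On $\{R\le k\}$ we have $\sigma_l=1$ for $R\le l<k$.
The series for $U_R$ then telescopes up to level $k$, and
\begin{equation}
\label{U}
[U_R-A]_{n_k}\le b_k+3\sum_{l\ge k}b_l\le Cb_k .
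\end{equation}
In particular, $1+U_R(1)\le A_1+C$.
So on $\{R\le k\}$ every interval $J$ satisfies
\[
\Gamma_2(J)\ge U_R(J)/\Lambda,\qquad\text{where }\Lambda=R(R+1)(A_1+C)^2>1,\quad\E\Lambda^2\le C .
\]

From now on, the notation of Steps 1 and 2 refers to level $j$.
We count the steps with $U_R(J)<\psi_j$.
On $\{R\le k\}$, fewer than $q_j/2$ of them have $A(J)\ge2\psi_j$.
Otherwise, since $q_j\le n_k$, the left-hand side of \eqref{U} would be at least $\psi_jq_j/2\ge c/(j^2\ln j)$, which is impossible for large $j$.

A step $J_i$ with $A(J_i)<2\psi_j$ has $z_i\ge\eta/2$ or $m_i\ge\eta/2$.
The probability that a continuous real martingale moves by $y$ while its quadratic variation grows by at most $w$ does not exceed $2\exp(-y^2/(2w))$; see \citet[IV.3.16]{RY99}.
Applying this to each coordinate, we obtain
\[
\P\bigl(m_i\ge\eta/2,\ A(J_i)<2\psi_j\mid\F_{T_i}\bigr)\le2N\exp\Bigl(-\frac{\eta^2}{16N\psi_j}\Bigr)=2Nj^{-14},
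\]
and the left-hand side vanishes if $T_i=1$.
By \eqref{S} and \eqref{count}, the expected number of steps with $i<i_*$ and $A(J_i)<2\psi_j$ is at most
\[
4\eta^{-2}\E S+2Nj^{-14}(1+\E K)\le C\eta^{-2}j^{-14}.
\]
So this number exceeds $q_j/2$ with probability at most $Cj^{-12}$.

Excluding also the events $\{R>k\}$ and $\{T_{i_*}<1\}$, we obtain an event $\Omega_0$ with $\P(\Omega_0^c)\le Cj^{-12}$ on which at most $q_j$ steps have $\Gamma_2(J)<\psi_j/\Lambda$.
Once the threshold is at most $\psi_j/\Lambda$, only these steps are topped up, so it is halved at most once more.
Thus
\begin{equation}
\label{threshold}
\theta_i\ge\psi_j/(4\Lambda)\qquad\text{for all $i$, on }\Omega_0 .
\end{equation}

\medskip
\emph{Step 4: conclusion.}
For every $i\ge0$, let $\pi_i$ be the probability measure on $[T_i,T_{i+1}]$ with
\[
\pi_i(s)=\min\bigl\{1,\ \Gamma_2((T_i,s])/\theta_i\bigr\},\qquad T_i\le s<T_{i+1}.
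\]
It is adapted.
The part of $\theta_i\pi_i$ not covered by $\Gamma_2$ is covered by a top-up or by the closing atom, so $\theta_i\pi_i\le4G$.
Let $\rho=\sup_i\int\|p-\mu\|\,d\pi_i$.
Then $\rho\le D$, and $\rho^2\le16\Lambda Y/\psi_j$ on $\Omega_0$ by \eqref{threshold}.

Fix $s$, and let $i$ be the first index with $T_i\ge s$.
It is $\F_s$-measurable, and $\pi_i$ has no mass before $s$.
As in \eqref{projection}, this gives $\mu_s=\E(\int\mu\,d\pi_i\mid\F_s)$.
On the support of $\pi_i$ we have $\|p-p_s\|\le3\eta_j$.
Hence $\|\mu_s-p_s\|\le3\eta_j+\E(\rho\mid\F_s)$, and $\E D\le3\eta_j+4\|\rho\|_{L^{4/3}}$ by Doob's inequality.
Finally, H\"older's inequality and \eqref{rough} give
\[
\|\rho\|_{L^{4/3}}\le4(\E\Lambda^2)^{1/4}\sqrt{\E Y/\psi_j}+\|D\|_{L^{3/2}}\P(\Omega_0^c)^{1/12}\le C\eta_j .
\]
This proves \eqref{claim}.
\end{proof}

The next result shows that neither the conditional means nor the iterated logarithm can be removed from Theorem~\ref{th:upper}.

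\begin{theorem}
\label{th:lower}
1) No public clock guarantees $D_t\to0$ in continuous markets.

\smallskip
2) Let $\phi\colon\R_+\to\R_+$ be non-decreasing with $\phi(x)/\phi_*(x)\to\infty$ as $x\to0$.
Then no public clock guarantees $\sum_t\phi(\hat D_t)<\infty$ in continuous markets.
\end{theorem}

\begin{proof}
Fix a public clock.
Given the history, denote by $G[x]$ the measure it produces when the market forecast is $o+xv$.
Let $B$ be the Brownian motion of the round, put $\sigma=\kappa/4$, and let $Z$ be $\sigma B$ stopped on reaching $\pm\kappa$.
By Doob's inequality, the stopping occurs with probability at most $1/16$.

We define an attack with parameters $h\in\{1,\frac12,\frac13,\dots\}$, $\eta\le\kappa/3$ and $b>0$.
A \emph{detour} at a grid point $u\in\{0,h,\dots,1-h\}$ is a continuous function $x$ such that
\[
x=Z\text{ on }[0,u],\qquad
\eta\le\max_{s\ge u}|x_s-Z_u|\le3\eta,\qquad
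\int_{(u,1]}(x_s-Z_u)^2\,dG[x](s)\le9\eta^2b .
\]
These are Borel conditions on $x$, the history, and the path of $Z$ up to $u$.
By the Jankov--von Neumann theorem \citep[18.1, 21.10]{Kechris95}, the set where a detour exists is universally measurable, and a detour can be selected on it in a universally measurable way.
As $\F_{t,u}$ contains the null sets, both are $\F_{t,u}$-measurable.

Let $\tau$ be the first grid point with a detour.
If there is one, we say that the attack \emph{succeeds}, and we take $\xi=Z_{\cdot\wedge\tau}$ and the selected detour $x$.
Otherwise we take $\xi=x=Z$.
This is a continuous attack.
In case of success, $\eta\le D_t\le3\eta$ and $Y_t\le9\eta^2b$.
In case of failure, $D_t=Y_t=0$.

Call a cell $J=(u,u+h]$ of the grid \emph{fast} if
\[
|\sigma(B_{u+hs}-B_u)-2\eta\sin2\pi s|<\eta\qquad\text{for all }s\in[0,1].
\]
We claim that
\begin{equation}
\label{success}
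\text{the attack succeeds if $Z=\sigma B$ and $G[Z](J)\le b$ for some fast cell $J$.}
\end{equation}
Indeed, on such a cell $|Z-Z_u|<3\eta$, and $Z-Z_u$ first exceeds $\eta$ and then returns to zero at some $u'\in J$.
Let $x=Z_{\cdot\wedge u'}$.
The measures $G[x]$ and $G[Z]$ agree on $[0,u']$, and $x=Z_u$ afterwards.
So $x$ is a detour at $u$.

\medskip
1) Take $\eta=\kappa/3$ and $h=b=1/n$.
With some probability $\gamma_n>0$, independent of the history, the path $\sigma B_s$ stays at distance less than $\eta/2$ from $2\eta\sin2\pi ns$.
Then $Z=\sigma B$, all $n$ cells are fast, and one of them has mass at most $1/n$.
Let $\zeta_t$ be the conditional probability of success given $\F_t$.
By \eqref{success}, $\zeta_t\ge\gamma_n$, while $\hat Y_t\le9\eta^2\zeta_t/n$.
Proposition~\ref{prop:attack} and L\'evy's lemma give a market in which, with probability at least $1/2$, we have $D_t\ge\kappa/3$ infinitely often.

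\medskip
2) Let $K$ be a large integer and $a^2=(\ln K)/40$.
For $k=1,\dots,4K$, consider the attack with parameters
\[
h_k=K^{-4k},\qquad\eta_k=\sigma a\sqrt{h_k},\qquad b_k=2h_k .
\]
The grids are nested, and grid 0 is the single cell $(0,1]$.
Different cells of one grid are fast independently.
By scaling, the Cameron--Martin formula and the symmetry of $B$, each is fast with probability
\[
\P\bigl(\sup\nolimits_s|B_s-2a\sin2\pi s|<a\bigr)\ge e^{-4\pi^2a^2}\,\P\bigl(\sup\nolimits_s|B_s|<a\bigr)\ge1/K .
\]

Let $\Omega_1$ be the event that $Z=\sigma B$ and, for every $k$, in every cell of grid $k-1$ at least a fraction $1/(2K)$ of the $K^4$ cells of grid $k$ are fast.
By Chernoff's bound, for large $K$,
\[
\P(\Omega_1^c)\le1/16+4K\cdot K^{16K}e^{-K^3/8}\le1/2 .
\]
Note that $\Omega_1$ is independent of $\F_t$.

On $\Omega_1$, fewer than $2K$ of the attacks fail.
Indeed, suppose that $2K$ of them fail.
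By \eqref{success}, every fast cell $J$ of their grids has $G[Z](J)>2|J|$.
Going through these grids from coarse to fine, we see that their fast cells cover a set of length at least $1-(1-1/(2K))^{2K}>1/2$.
Since the grids are nested, this set is a disjoint union of such cells.
So its mass exceeds 1, a contradiction.

Consequently, some attack succeeds with conditional probability at least $1/4$ given $\F_t$.
Play the first such attack.
For it,
\[
\eta_k/4\le\hat D_t\le3\eta_k,\qquad
\hat Y_t\le18\eta_k^2h_k=\frac{720\,\eta_k^4}{\sigma^2\ln K}.
\]
Since $\eta_k\ge\sigma aK^{-8K}$, we have $\ln\ln(16+1/\hat D_t)\le2\ln K$ for large $K$.
Hence $\hat Y_t\le C\phi_*(\hat D_t)$, where $C$ depends only on $N$.

Put $\zeta_t=\min\{\phi(\hat D_t),1\}$.
We have $\hat D_t\le3\sigma aK^{-2}$, which tends to zero as $K\to\infty$.
So for any $\delta>0$ there is $K$, independent of the history, for which $\hat Y_t\le\delta\zeta_t$ and $\zeta_t\ge\phi_*(\sigma aK^{-8K}/4)$.
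Proposition~\ref{prop:attack} completes the proof.
\end{proof}

\begin{remark}
For continuous markets and $q>0$, the two kinds of clocks compare as follows.
Some clock guarantees $\sum_t\hat D_t^q<\infty$ if and only if $q>2$, and some public clock guarantees it if and only if $q>4$.
The second assertion follows from Theorems~\ref{th:upper} and~\ref{th:lower}.
The first follows from Theorem~\ref{th:general}, L\'evy's lemma and Jensen's inequality, since $D_t=\hat D_t$ in the counterexample of that theorem.
For public clocks, we do not settle the case of functions $\phi$ for which $\phi/\phi_*$ is unbounded near zero but does not tend to infinity.
\end{remark}

\section{Extension: public clocks and forecasts with jumps}
\label{sec:jumps}

The clock \eqref{record-clock} works for all c\`adl\`ag forecasts, while Theorem~\ref{th:upper} assumes continuity.
This assumption cannot be dropped.
A public clock may learn that the market forecast was out of date only when it is corrected, and after a jump it is too late to bet.

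\begin{theorem}
If forecasts may jump, no public clock guarantees $\hat D_t\to0$.
This remains true for markets in which $\mu$ is continuous within rounds and each forecast has at most one jump per round.
\end{theorem}

\begin{proof}
Use the notation from the proof of Theorem~\ref{th:lower}.
For $u\in(0,1/2)$, consider the attack
\[
\xi_s=\kappa\,\E\bigl(\operatorname{sign}(B_{1/2}-B_u)\mid\F_{t,s}\bigr),\qquad x_s=\xi_s\,\I(s\ge1/2).
\]
The martingale $\xi$ is continuous, vanishes on $[0,u]$, and satisfies $|\xi_{1/2}|=\kappa$.
So $D_t=\hat D_t=\kappa$.
On $[0,1/2)$ the clock sees a constant market forecast, and therefore $Y_t\le\kappa^2G[0]((u,1/2))$.
This bound is $\F_t$-measurable and tends to zero as $u\uparrow1/2$.
Take the first $u$ of the form $1/2-2^{-n}$, $n\ge2$, for which it is at most $\delta$, and apply Proposition~\ref{prop:attack} with $\zeta_t=1$.
\end{proof}

\end{document}
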